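# Convergence rates of the shortest fitting curve without a reach condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $X_i=g(U_i)+\xi_i$, $i=1,\dots,n$, where the errors are small in $L^q$ and may depend on the $U_i$. Delattre and Fischer estimate $g$ by the shortest curve that fits the data up to the noise level, and obtain a rate when $\mathrm{Im}\,g$ has positive reach. We ask what regularity this estimator really needs. For curves of finite distortion, we bound its error in Fréchet distance and in length, independently of the dimension, through a $K$-functional of the unit tangent. A converse, for the worst admissible noise and large $n$, characterizes the curves on which each Hausdorff rate up to the known one is attained. For $q=2$, the known rate holds if and only if the tangent, extended by zero, belongs to $B^{1/2}_{2,\infty}$. Without noise, no smoothness is needed when the distortion is below 2, whereas above 2 uniform consistency fails for some designs.

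**Keywords** – Curve estimation, principal curves, length constraint, maxiset, travelling salesman path.

**2020 Mathematics Subject Classification:** 62G05, 62G20.

## 1 Introduction

### 1.1 Overview of the results

Consider observations
$$X_i=g(U_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the $U_i$ are independent with laws $\mu_i\ge c\lambda$ on $[0,1]$, and the errors have size at most $m$ in $L^q$. Delattre and Fischer (2024) select, essentially, the shortest curve whose $L^q$ distance to the data does not exceed the noise level. Assuming that $\mathrm{Im}\,g$ has positive reach, they prove a Hausdorff bound of order $m^{q/(q+1)}+\log n/n$. The reach enters only through a tube formula, which rules out excursions of the estimator away from $g$. We ask on which curves such excursions actually occur, and how large they are.

We work with curves of finite distortion, meaning that each arc is at most $K$ times as long as its chord. The answer depends on the functional
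$$\mathcal J(m)=\inf_T\big\{\|\tau-T\|_2^2+m\|T'\|_{q'}\big\},$$
where $\tau$ is the unit tangent of $g$, extended by zero, and $q'$ is the conjugate exponent of $q$.

* The errors in Fréchet distance and in length are $O(\mathcal J(m))$, plus a sampling term, with constants free of the dimension (Theorem 3.1). This gives the rate of Delattre and Fischer for all such curves with finite total curvature, corners included.
* For the worst noise and $n\to\infty$, the error in length is exactly of order $\mathcal J(m)$. For $0<\alpha\le q/(q+1)$, the Hausdorff error is $O(m^\alpha)$ if and only if $\mathcal J(m)=O(m^\alpha)$ (Theorem 3.2 and Corollary 3.1).
* In the same limit, the critical Hölder exponent of the tangent is $q/(q+2)$. Below it, the estimator can be polynomially slower than a simple counting rule (Corollary 3.2 and Remark 3.1).
* Without noise, the estimator is a travelling salesman path. It converges at rate $\log n/n$ uniformly over curves of distortion at most $K<2$. For $K>2$ and suitable designs, it is not uniformly consistent (Theorem 3.3).

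The converse rests on the following mechanism. On a rough curve, a small tolerance in the fit saves much length. The estimator therefore prefers to visit a distant cluster of outliers, and to use the tolerance thus released for smoothing $g$.

### 1.2 Related work

Length-constrained principal curves go back to Kégl et al. (2000). In Model (1.1), Delattre and Fischer (2019) prove consistency without a reach condition and without a rate. Delattre and Fischer (2024) obtain the rate recalled above, with a constant growing with the dimension, and the convergence of the length, without a rate. Warren et al. (2025) prove the consistency of penalized principal curves for ordering data. Rates for filaments and manifolds generally assume positive reach (Genovese et al., 2012; Aamari and Levrard, 2019). Boricaud and Buet (2025) treat piecewise Hölder shapes, with kernel estimators and a bounded Lipschitz loss.

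In the noiseless case, Giesen (2000) shows that the travelling salesman path recovers the order of a sufficiently dense sample of a fixed curve with one-sided tangents and no cusp; see also Althaus and Mehlhorn (2001). Theorem 3.3 asks for closeness instead of exact order, but it is uniform and requires no smoothness. Alvarado et al. (2023) show that a set of least $\mathcal H^1$ measure passing within $r$ of a planar path-connected set stays within $O(r)$ of it. In their problem, retracing is free and the fit is uniform, so the two effects studied here do not arise.

Several tools are borrowed. Describing the set on which a procedure attains a given rate is the maxiset approach of Cohen et al. (2001). For $K$-functionals and Besov spaces, see DeVore and Lorentz (1993). Our local oscillations play the part of the $\beta$-numbers of Jones (1990) and Bishop (2022). Lemma 3.4 is related to the bound on length differences by total curvature and Fréchet distance of Cohen-Steiner and Edelsbrunner (2007). Lemma 3.6 uses a duality of taut-string type (Mammen and van de Geer, 1997).

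### 1.3 Organization of the paper

Section 2 contains the definitions and the model. The results are stated in Section 3.1 and proved in Sections 3.2 to 3.5.

## 2 Notation and the model

### 2.1 Notation and definitions

A curve is a continuous map $f:[0,1]\to\mathbb R^d$, and $\mathscr L(f)$ is its length. We write $|\cdot|$ for the Euclidean norm and for the length of an interval, $\lambda$ for Lebesgue measure, and $d_H$ for the Hausdorff distance. The Fréchet distance is
$$d_F(f,g)=\inf_{a,b}\|f\circ a-g\circ b\|_\infty,$$
where $a,b$ range over the continuous monotone surjections of $[0,1]$ onto itself. It ignores orientation, and $d_H(\mathrm{Im}f,\mathrm{Im}\,g)\le d_F(f,g)$.

Throughout, $1\le q<\infty$ and $1/q+1/q'=1$. Unless stated otherwise, $C$ and the constants implicit in $\lesssim$ depend only on $q$ and on the numbers $K$, $c$ introduced below.

### 2.2 Description of the model

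By scaling, we take $g$ of length 1, parameterized by arc length. We assume that it has *distortion at most $K$*:
$$|t-u|\le K|g(t)-g(u)|,\qquad t,u\in[0,1].$$
Let $n\ge2$. In (1.1), the $U_i$ are independent with laws $\mu_i\ge c\lambda$, where $c>0$. The $\xi_i$ are independent, with $E|\xi_i|^q\le m_q^q$ and $\mathrm{Var}(|\xi_i|^q)\le\sigma_q^{2q}$. They may depend on the $U_i$.

Let $\tau=g'$ on $[0,1]$ and $\tau=0$ on the rest of $\mathbb R$. Set
$$\mathcal J(s)=\inf_T\big\{\|\tau-T\|_2^2+s\|T'\|_{q'}\big\},\qquad \omega(h)=\sup_{|u|\le h}\|\tau(\cdot+u)-\tau\|_2,$$
where $T:\mathbb R\to\mathbb R^d$ is locally absolutely continuous. Both functions are nondecreasing and tend to 0 at 0. Moreover, $\mathcal J\le1$, and for $a\ge1$ we have $\mathcal J(as)\le a\mathcal J(s)$ and $\omega(ah)\le2a\,\omega(h)$.

For a curve $f$, we put $\varphi_f(t)=d(g(t),\mathrm{Im}f)$. This is a 1-Lipschitz function on $[0,1]$.

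**Lemma 2.1.** *Let $s,\rho\in(0,1]$.*

*(i) $\mathcal J(s)\ge s^{q/(q+1)}/8$ and $\omega(\rho)^2\ge\rho$.*

*(ii) If $\psi\ge0$ is 1-Lipschitz on $[0,1]$ and $\|\psi\|_q\le s$, then $\max\psi\le2s^{q/(q+1)}$.*

*Proof.* (i) Let $h=s^{q/(q+1)}$. If $\int_{-h}^h|T'|\ge1/2$, Hölder's inequality gives $s\|T'\|_{q'}\ge h/4$. Otherwise, $|\tau(t)-T(t)|+|T(t-h)|\ge1/2$ for almost every $t\in(0,h)$, so $\|\tau-T\|_2^2\ge h/8$. The bound on $\omega$ follows by integrating over $(-\rho,0)$.

(ii) With $H=\max\psi$, we have $\psi\ge H/2$ on an interval of length $\min(H/2,1)$. Hence $(H/2)^q\min(H/2,1)\le s^q\le1$. □

## 3 Rates of convergence

### 3.1 Definition of the estimator and main statements

We use the estimator of Delattre and Fischer (2024) without modification. Fix $\gamma,\delta>0$ and $\varepsilon\in(0,1/2)$, and set
$$\Delta_n(f)=\Big(\frac1n\sum_{i=1}^nd(X_i,\mathrm{Im}f)^q\Big)^{1/q},\qquad s=\big(m_q^q+n^{-1/2}(1/\varepsilon-1)^{1/2}\sigma_q^q\big)^{1/q}.$$
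For each $L$, choose measurably a curve $\hat f_L$ of length at most $L$ that minimizes $\Delta_n$ among such curves up to $\gamma$. Put
$$\hat L=\min\{L\in\delta\mathbb N:\Delta_n(\hat f_L)\le s+\gamma\},\qquad \hat f=\hat f_{\hat L}.$$
We shall use only the following properties:
$$\mathscr L(\hat f)\le\hat L,\qquad \Delta_n(\hat f)\le s+\gamma,\qquad \Delta_n(f)\le s\ \Longrightarrow\ \hat L\le\mathscr L(f)+\delta. \tag{3.1}$$

**Theorem 3.1.** *Assume that $g$ has distortion at most $K$ and that $s+\gamma\le c/4$. With probability at least $1-2\varepsilon$,*
$$d_F(\hat f,g)+|\hat L-1|\le C\Big[\mathcal J(s+\gamma)+\omega\Big(\frac{\log(n/\varepsilon)}n\Big)^2+\delta\Big].$$

For the converse, we isolate the effect of the noise. Let $\mathcal P(m)$ be the set of models in which the pairs $(U_i,\xi_i)$ are i.i.d., $U_1$ is uniform, $E|\xi_1|^q\le m^q$ and $E|\xi_1|^{2q}<\infty$. We run the estimator with $m_q=m$, $\sigma_q^{2q}=\mathrm{Var}(|\xi_1|^q)$, $\varepsilon=1/5$ and $\gamma=\delta=1/n$. Thus $s\ge m$, and $s\to m$ as $n\to\infty$. Writing $\mathrm{med}$ for the smallest median, define
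$$R(m)=\sup_{\mathcal P(m)}\limsup_{n\to\infty}\ \mathrm{med}\ d_H(\mathrm{Im}\hat f,\mathrm{Im}\,g),\qquad R_{\mathscr L}(m)=\sup_{\mathcal P(m)}\limsup_{n\to\infty}\ \mathrm{med}\,|\hat L-1|.$$
The curve $g$ is fixed in these suprema.

**Theorem 3.2.** *For every $g$ of distortion at most $K$ and every $m\in(0,1/5]$,*
$$\tfrac12\mathcal J(m)\le R_{\mathscr L}(m)\le C\mathcal J(m),$$
$$R(m)\le C\mathcal J(m),\qquad \mathcal J(m)\le C\Big[m^{\frac q{q+1}}+\sum_{k\ge0}R(2^{-k}m)\Big].$$

**Corollary 3.1.** *Let $g$ have finite distortion, and let $0<\alpha\le q/(q+1)$. As $m\to0$,*
$$R(m)=O(m^\alpha)\iff R_{\mathscr L}(m)=O(m^\alpha)\iff\mathcal J(m)=O(m^\alpha).$$
*If $q=2$ and $\alpha=2\beta/(1+\beta)$, these conditions are also equivalent to $\omega(h)=O(h^\beta)$, that is, to $\tau\in B^\beta_{2,\infty}(\mathbb R)$.*

In particular, for $q=2$, the condition $\tau\in B^{1/2}_{2,\infty}$ is necessary for the rate $m^{2/3}$. By Theorem 3.1, it is sufficient for the full bound $(s+\gamma)^{2/3}+\log(n/\varepsilon)/n+\delta$.

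**Corollary 3.2.** *Let $g$ have distortion at most $K$.*

*(a) If $\tau$ has total variation at most $B$, the bound of Theorem 3.1 is at most*
$$C'\big[(s+\gamma)^{q/(q+1)}+\log(n/\varepsilon)/n+\delta\big],$$
*where $C'$ depends only on $q,K,c,B$.*

*(b) If $g'$ is $\beta$-Hölder on $[0,1]$, with $0<\beta\le1$, then $R(m)=O(m^{2\beta/(1+\beta)}+m^{q/(q+1)})$. This is $O(m^{q/(q+1)})$ when $\beta\ge q/(q+2)$.*

*(c) For $0<\beta<q/(q+2)$ and $K>1$, there is a planar curve of distortion at most $K$, with $\beta$-Hölder tangent, for which $R(m)$ is exactly of order $m^{2\beta/(1+\beta)}$ as $m\to0$.*

Part (a) covers injective curves of reach at least $r$. Indeed, such curves satisfy $|t-u|\le2r\arcsin(|g(t)-g(u)|/2r)$ whenever $|g(t)-g(u)|<2r$ (Boissonnat et al., 2019). This bounds their distortion and, through second differences, their curvature in terms of $r$ alone.

**Theorem 3.3.** *Assume that there is no noise, and let $\hat f$ be a shortest curve through $X_1,\dots,X_n$.*

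*(i) If $g$ has distortion at most $K<2$, then, with probability at least $1-\varepsilon$ and for an absolute constant $C_0$,*
$$d_F(\hat f,g)\le \frac{C_0}{(2-K)^2}\,\frac{\log(n/\varepsilon)}{cn}.$$

*(ii) For every $K>2$, there are constants $c,\eta>0$, planar curves $g_n$ of length 1 and distortion at most $K$, and laws $\mu_{i,n}\ge c\lambda$, such that $P\big(d_H(\mathrm{Im}\hat f,\mathrm{Im}\,g_n)>\eta\big)\to1$.*

We leave the case $K=2$ open, and we do not claim that the sampling term in Theorem 3.1 is sharp. The Hausdorff converse uses errors that depend on the design, as the model allows. It does not address errors independent of the design.

### 3.2 Proof of Theorem 3.1

Given an integer $k\ge1$, let $\rho=1/k$. Let $Q_1,\dots,Q_k$ be the consecutive closed intervals of length $\rho$ that cover $[0,1]$, which we call cells. When counting points, we assign each shared endpoint to one cell only.

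**Lemma 3.1.** *Let $k=\max\big(1,\lfloor cn/(8\log(n/\varepsilon))\rfloor\big)$, so that $\rho\le16\log(n/\varepsilon)/(cn)$. Each of the following events has probability at least $1-\varepsilon$:*

*(i) $\frac1n\sum_i|\xi_i|^q\le s^q$;*

*(ii) every cell contains at least $cn\rho/2$ of the $U_i$.*

*Proof.* The first assertion is Cantelli's inequality, as in Delattre and Fischer (2024). The second is trivial if $k=1$. Otherwise, Chernoff's bound shows that a given cell fails with probability at most $e^{-cn\rho/8}\le\varepsilon/n$, and $k\le n$. □

The main work is the following deterministic inequality, which takes the place of the tube formula.

**Proposition 3.1.** *Let $\rho=1/k$ for some integer $k\geq1$, and let $\sigma\in(0,1]$. If a rectifiable curve $f$ satisfies*
$$\rho\sum_{l=1}^k\min_{Q_l}\varphi_f^q\le\sigma^q, \tag{3.2}$$
*then*
$$1-\mathscr L(f)+C^{-1}d_F(f,g)\le C\,\mathcal E,\qquad\text{where }\mathcal E=\mathcal J(\sigma)+\omega(\rho)^2.$$
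*Here $C$ depends only on $K$ and $q$.*

Let us first deduce the theorem. Work on the two events of Lemma 3.1. Then $\Delta_n(g)\le s$, so $\mathscr L(\hat f)\le\hat L\le1+\delta$ by (3.1). By Minkowski's inequality,
$$\rho\sum_l\min_{Q_l}\varphi_{\hat f}^q\le\frac2{cn}\sum_i\varphi_{\hat f}(U_i)^q\le\frac2c(2s+\gamma)^q.$$
Thus (3.2) holds with $\sigma=4(s+\gamma)/c\le1$. The proposition gives $d_F(\hat f,g)\lesssim\mathcal E+\delta$ and $-C\mathcal E\le\hat L-1\le\delta$. Theorem 3.1 follows from the growth properties of $\mathcal J$ and $\omega$.

We now prove the proposition. We select points of $f$ near $g$, with a spacing adapted to the local distance between the two curves. In their natural order, these points form a polygon of length close to 1. Any other order has an extra cost, which controls the Fréchet distance.

Write $\varphi=\varphi_f$ and $A=100K$. For $t\in[0,1]$, define
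$$\psi=(\varphi-\rho)_+,\qquad\psi^*(t)=\max_{u\in[0,1]}\big(\psi(u)-A^{-2}|t-u|\big),\qquad h(t)=A\big(\rho+\psi^*(t)\big).$$
The function $h$ is $A^{-1}$-Lipschitz, with $h\ge A\rho$ and $h\ge A\varphi$. Put $\bar h=\max h$.

**Lemma 3.2.** *We have $\|\psi^*\|_q\lesssim\sigma$ and $\bar h\lesssim\mathcal E$.*

*Proof.* On each cell, $\psi\le\min_{Q_l}\varphi$, so $\|\psi\|_q\le\sigma$. Since $\max\psi^*=\max\psi$, Lemma 2.1 gives the bound on $\bar h$.

Fix $y>0$ such that $\{\psi>y\}\ne[0,1]$. On a component $I$ of this set, $\psi-y\le|I|$. Hence every point of $\{\psi^*>y\}$ lies within $A^2|I|$ of some component $I$. It follows that
$$\lambda(\psi^*>y)\le(1+2A^2)\,\lambda(\psi>y).$$
This is trivially true for the remaining $y>0$, and we integrate in $y$. □

Since $\min\varphi\le1$, we have $d_F(f,g)\le\mathscr L(f)+2$. The proposition is therefore immediate if $\bar h>1/2$, because then $\mathcal E\gtrsim1$. From now on, assume $\bar h\le1/2$.

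Choose a minimizer $u_l$ of $\varphi$ in each cell, and set $t_0=u_1$. Given $t_j$, write $h_j=h(t_j)$. If $t_j+h_j\le1$, the interval $[t_j+h_j-2\rho,\,t_j+h_j]$ contains a cell, and we take for $t_{j+1}$ the corresponding $u_l$. Otherwise, we stop and put $N=j$. Then $N\ge1$, $t_0\le\bar h$ and $1-t_N\le\bar h$.

For $0\le j\le N$, let $\epsilon_j=\varphi(t_j)\le h_j/A$, and choose $y_j\in\mathrm{Im}f$ with $|y_j-g(t_j)|=\epsilon_j$. For $0\le j<N$, set
$$I_j=[t_j,t_{j+1}],\qquad W_j=[t_j-4Kh_j,\ t_j+4Kh_j]\cap[0,1].$$
By construction,
$$0.98h_j\le|I_j|\le h_j,\qquad |h_{j+1}-h_j|\le0.01h_j,\qquad h_j\le|W_j|\le8Kh_j.$$
Moreover, $W_j$ contains $I_j$ and, for $j\ge1$, $I_{j-1}$. On $W_j$, we have $|h-h_j|\le0.04h_j$.

If $t\in W_j$, then $|t_j-t|\le4.2Kh(t)$ and $t_{j+1}-t_j\ge0.9h(t)$. So each point belongs to at most $11K$ of the windows $W_j$. Hölder's inequality then gives, for $a_j\ge0$,
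$$\sum_ja_j\int_{W_j}|T'|\lesssim\|T'\|_{q'}\Big(\sum_jh_ja_j^q\Big)^{1/q}. \tag{3.3}$$

We measure the oscillation of the tangent on $W_j$ by
$$V_j=\frac1{|W_j|}\iint_{W_j^2}|\tau(t)-\tau(u)|^2\,dt\,du.$$
By averaging in $u$, there is a unit vector $e_j$ such that
$$\int_{W_j}|\tau-e_j|^2\le V_j. \tag{3.4}$$

**Lemma 3.3.** *We have $\sum_{j<N}h_j\epsilon_j^q\lesssim\sigma^q$ and $\sum_{j<N}V_j\lesssim\mathcal E$.*

*Proof.* Call $j<N$ *fine* if $h_j\le2A\rho$, and *coarse* otherwise.

1. The $t_j$ are distinct points among the $u_l$. By (3.2), the fine indices contribute at most $2A\sigma^q$ to the first sum. If $j$ is coarse, then $\psi^*=h/A-\rho\ge0.4h_j/A$ on $W_j$. By Lemma 3.2 and bounded overlap,
$$\sum_{j\text{ coarse}}h_j^{q+1}\lesssim\sum_j\int_{W_j}(\psi^*)^q\lesssim\sigma^q. \tag{3.5}$$
Since $\epsilon_j\le h_j$, the first assertion follows.

2. If $j$ is fine, then $A\rho\le|W_j|\le16KA\rho$, so
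$$V_j\le\frac1{A\rho}\int_{|u|\le16KA\rho}\int_{W_j}|\tau(t+u)-\tau(t)|^2\,dt\,du.$$
The sum over fine indices is thus $\lesssim\omega(16KA\rho)^2\lesssim\omega(\rho)^2$.

3. For any $T$ and almost all $t,u\in W_j$,
$$|\tau(t)-\tau(u)|\le|\tau(t)-T(t)|+|\tau(u)-T(u)|+\min\Big(2,\int_{W_j}|T'|\Big).$$
Therefore
$$V_j\le6\int_{W_j}|\tau-T|^2+6|W_j|\int_{W_j}|T'|.$$
By (3.3) and (3.5), the sum over coarse indices is $\lesssim\|\tau-T\|_2^2+\sigma\|T'\|_{q'}$. It remains to take the infimum over $T$. □

**Lemma 3.4.** *The length $\ell=\sum_{j<N}|y_{j+1}-y_j|$ satisfies $1-\ell\le C\mathcal E$.*

*Proof.* Let $\nu(x)$ be the projection of $2x$ onto the closed unit ball. The map $\nu$ is 2-Lipschitz, and for every unit vector $e$,
$$1-\langle\nu(x),e\rangle\le8|x-e|^2.$$
Indeed, if $|x|\ge1/2$, the left side equals $\frac12|\nu(x)-\nu(e)|^2$. If $|x|<1/2$, the right side is at least 2.

Fix $T$. Let $\bar T_j$ and $\bar\tau_j$ be the means of $T$ and $\tau$ over $I_j$, and let $v_j=\nu(\bar T_j)$. We use $|y_{j+1}-y_j|\ge\langle v_j,y_{j+1}-y_j\rangle$ and sum the terms $y_j-g(t_j)$ by parts:
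$$\ell\ge\sum_{j<N}\int_{I_j}\langle v_j,\tau\rangle-\epsilon_0-\epsilon_N-\sum_{j=1}^{N-1}\epsilon_j|v_j-v_{j-1}|.$$
The first sum is at least $t_N-t_0-8\sum_j\int_{I_j}|\tau-\bar T_j|^2$. By (3.4) and Jensen's inequality,
$$\int_{I_j}|\tau-\bar T_j|^2=\int_{I_j}|\tau-\bar\tau_j|^2+|I_j||\bar\tau_j-\bar T_j|^2\le V_j+\int_{I_j}|\tau-T|^2.$$
Also, $|v_j-v_{j-1}|\le2\int_{W_j}|T'|$. By (3.3) and Lemma 3.3,
$$1-\ell\le C\Big(\bar h+\sum_jV_j+\|\tau-T\|_2^2+\sigma\|T'\|_{q'}\Big).$$
We conclude by taking the infimum over $T$ and using Lemmas 3.2 and 3.3. □

Choose for each $j$ a time at which $f$ visits $y_j$. Sorting these times gives a Hamiltonian path on $\{0,\dots,N\}$. Let $\ell'$ be the length of the corresponding polygon, and let $G=\mathscr L(f)-\ell'\ge0$. An edge $\{a,b\}$ with $a<b$ is *long* if $b-a\ge2$. Let $S$ be the sum of $t_b-t_a$ over the long edges.

**Lemma 3.5.** *We have $\ell'\ge\ell-\sum_jV_j+S/(3K)$ and $d_F(f,g)\le G+4S+8\bar h$.*

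*Proof.* 1. Say that the edge $\{a,b\}$ *covers* $I_j$ if $a\le j<b$. We claim that a long edge covering $I_j$ satisfies
$$|y_b-y_a|\ge|y_{j+1}-y_j|-V_j+\frac D{3K},\qquad D=t_b-t_a. \tag{3.6}$$
The interval $[t_a,t_b]$ contains $I_j$ and one of its neighbours, so $D\ge1.9h_j$. Consequently,
$$\epsilon_a+\epsilon_b\le\frac{2h_j+D/A}A\le\frac D{50K}.$$
We also have $|y_{j+1}-y_j|\le1.03h_j$.

If $D\le4Kh_j$, then $[t_a,t_b]\subset W_j$, and (3.4) yields
$$|g(t_b)-g(t_a)|\ge\int_{t_a}^{t_b}\langle\tau,e_j\rangle\ge D-V_j/2.$$
Since $1.03h_j\le0.55D$, (3.6) follows. If $D>4Kh_j$, then $|g(t_b)-g(t_a)|\ge D/K$ and $1.03h_j\le0.26D/K$, which again gives (3.6).

2. Any $r$ edges of the path cover at least $r$ of the intervals $I_j$. Indeed, these edges form a forest, and a maximal run of $p$ consecutive covered intervals has $p+1$ vertices, so it carries at most $p$ of them. By Hall's theorem, the $N$ edges can be matched bijectively with the $N$ intervals so that each edge covers its partner. An edge $\{j,j+1\}$ is necessarily matched with $I_j$. Summing (3.6) over the long edges proves the first assertion.

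3. Let $\zeta:[0,1]\to[0,1]$ be the piecewise affine map of constant speed that visits the $t_j$ in the order of the path. Its length is at most $1+S$, so $|\zeta(x)-\zeta(x')|\le|x-x'|+S$. Reversing $f$ if necessary, there are $x_0<x_1$ with $\zeta(x_0)=t_0$ and $\zeta(x_1)=t_N$. Then $x_1-x_0\ge1-2\bar h-S$, so both $x_0$ and $1-x_1$ are at most $S+2\bar h$. Comparing $\zeta(x)$ with $\zeta(x_0)$ and with $\zeta(x_1)$, we obtain
$$|\zeta(x)-x|\le2S+3\bar h,\qquad x\in[0,1].$$

Each edge corresponds to an arc of $g\circ\zeta$ of length at most $S+\bar h$, and to an arc of $f$ of length at most $G+S+3\bar h$. Their starting points are within $\bar h$ of each other. The remaining initial and final arcs of $f$ have length at most $G$. Matching the arcs in order gives $d_F(f,g\circ\zeta)\le G+2S+5\bar h$. Since $g$ is 1-Lipschitz, the second assertion follows. □

Lemmas 3.3 to 3.5 give
$$1-\mathscr L(f)+G+\frac S{3K}\le1-\ell+\sum_jV_j\le C\mathcal E.$$
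Together with $d_F(f,g)\le G+4S+8\bar h$ and $\bar h\lesssim\mathcal E$, this proves Proposition 3.1. □

**Remark 3.1.** Roughness does not prevent estimating the set $\mathrm{Im}\,g$ at the rate $s^{q/(q+1)}+\log n/n$. This is shown by a counting rule in the spirit of Chazal et al. (2011). Take $\rho$ as in Lemma 3.1, and suppose that $b=4\rho+(8s^q/c)^{1/(q+1)}\le1$. On the events of that lemma, fewer than $cnb/8$ errors exceed $b$, and each $t\in[0,1]$ has at least $cnb/4$ design points within distance $b$. Hence the set
$$\big\{x:\#\{i:|X_i-x|\le2b\}\ge cnb/8\big\}$$
contains $\mathrm{Im}\,g$ and lies within $3b$ of it. The slow rate in Corollary 3.2(c) is therefore due to the estimator.

### 3.3 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 by letting $n\to\infty$, since $1-2\varepsilon>1/2$. For the lower bounds, introduce
$$\Lambda(m)=\inf\{\mathscr L(f):\|\varphi_f\|_q<m\}.$$

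**Lemma 3.6.** *For $0<m\le1$, we have $\frac12\mathcal J(m)\le1-\Lambda(m)\le C\mathcal J(m)$.*

*Proof.* If $\|\varphi_f\|_q<m$, then (3.2) holds with $\sigma=m$ for every $k$. Letting $k\to\infty$ in Proposition 3.1 gives the upper bound.

For the lower bound, let $\Lambda_0$ be the infimum of $\|f'\|_1$ over absolutely continuous $f$ with $\|f-g\|_q<m$. Then $\Lambda(m)\le\Lambda_0$. Since $\mathcal J\le1$, we may assume $\Lambda_0>0$.

In $L^q([0,1];\mathbb R^d)$, the open ball of center $g$ and radius $m$ is disjoint from the convex set $\mathcal C$ of absolutely continuous $f$ with $\|f'\|_1<\Lambda_0$. The Hahn–Banach theorem provides a nonzero $w\in L^{q'}$ such that
$$\sup_{f\in\mathcal C}\int\langle w,f\rangle\le\int\langle w,g\rangle-m\|w\|_{q'}.$$
As $\mathcal C$ contains the constants, $\int_0^1w=0$. Set $T(t)=-\int_0^tw$ on $[0,1]$ and $T=0$ elsewhere, and normalize $w$ so that $\|T\|_\infty=1$. Integrating by parts, the last display becomes
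$$\Lambda_0\le\int_0^1\langle T,\tau\rangle-m\|T'\|_{q'}.$$
Finally, $1-\langle T,\tau\rangle\ge\frac12|\tau-T|^2$ almost everywhere on $[0,1]$, so $1-\Lambda_0\ge\frac12\mathcal J(m)$. □

Take $\xi_i=0$. If $\|\varphi_f\|_q<m$, the law of large numbers shows that, almost surely, $\Delta_n(f)\le s$ for large $n$. By (3.1), $\limsup\hat L\le\Lambda(m)$ almost surely. Hence $R_{\mathscr L}(m)\ge\frac12\mathcal J(m)$.

The next lemma shows that a large saving in length forces an excursion.

**Lemma 3.7.** *For each $\theta\in(0,1)$, there is $C_\theta$, depending only on $\theta$ and $q$, such that*
$$\Lambda(\theta m)-\Lambda(m)\le C_\theta\big(R(m)+m^{q/(q+1)}\big),\qquad0<m\le1/5.$$

*Proof.* Choose $\eta\in(0,1/2)$ so small that
$$1-\frac{(1-\eta)^q-\eta^q}{(1+\eta)^q}<\theta^q. \tag{3.7}$$
Set
$$H=\frac2\eta\big(R(m)+m^{q/(q+1)}\big),\qquad p=\Big(\frac m{(1+\eta)H}\Big)^q.$$
Then $p\le m^{q/(q+1)}\le\min(1,\eta H)$.

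1. Let $t_*$ maximize the first coordinate of $g$, and let $z=g(t_*)+(H,0,\dots,0)$. Thus $d(z,\mathrm{Im}\,g)=H$. Take an interval $I\subset[0,1]$ of length $p$ containing $t_*$, and put
$$\xi_i=\big(z-g(U_i)\big)\mathbf 1_{\{U_i\in I\}}.$$
Since $E|\xi_i|^q\le p(H+p)^q\le m^q$, this model belongs to $\mathcal P(m)$. Its population criterion is given by
$$\Delta(f)^q=p\,d(z,\mathrm{Im}f)^q+\int_{[0,1]\setminus I}\varphi_f^q.$$
Distance functions are 1-Lipschitz, so $\sup_f|\Delta_n(f)-\Delta(f)|$ is at most the $q$-Wasserstein distance between the empirical and true laws of the observations. The true law has compact support, so this distance tends to 0 almost surely.

2. Let $\|\varphi_f\|_q<m$. By Lemma 2.1, $\varphi_f(t_*)\le H$. Inserting in $f$ a return trip to $z$ adds at most $4H$ to its length, and produces a curve with $\Delta<m$. By (3.1),
$$\limsup\hat L\le\Lambda(m)+4H\quad\text{almost surely}.$$

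3. Since $\eta H>R(m)$, the event $d_H(\mathrm{Im}\hat f,\mathrm{Im}\,g)\le\eta H$ has probability at least $1/2$ for large $n$. On this event, $d(z,\mathrm{Im}\hat f)\ge(1-\eta)H$ and $\varphi_{\hat f}\le\eta H$, so
$$\|\varphi_{\hat f}\|_q^q\le\Delta(\hat f)^q-pH^q\big((1-\eta)^q-\eta^q\big).$$
Now $\limsup\Delta(\hat f)\le m$ almost surely. By (3.7), we get $\|\varphi_{\hat f}\|_q<\theta m$, and hence $\hat L\ge\Lambda(\theta m)$, with probability at least $1/2-o(1)$. Comparing with step 2 gives $\Lambda(\theta m)-\Lambda(m)\le4H$. □

By Lemma 3.6, $\Lambda(m)\to1$ as $m\to0$, and
$$\tfrac12\mathcal J(m)\le1-\Lambda(m)=\sum_{k\ge0}\big[\Lambda(2^{-k-1}m)-\Lambda(2^{-k}m)\big].$$
Applying Lemma 3.7 with $\theta=1/2$ to each term completes the proof. □

### 3.4 Proof of Corollaries 3.1 and 3.2

Let $T_h(t)=h^{-1}\int_{t-h}^t\tau$. Then $\|\tau-T_h\|_2\le\omega(h)$ and $T_h'=h^{-1}(\tau-\tau(\cdot-h))$.

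*Proof of Corollary 3.1.* The first equivalences follow from Theorem 3.2 by summing a geometric series. For $q=2$, the choice $T=T_h$ gives
$$\mathcal J(m)\le\omega(h)^2+m\,\omega(h)/h.$$
Conversely, every $T$ satisfies $\omega(h)\le2\|\tau-T\|_2+h\|T'\|_2$, so
$$\omega(h)\le2\mathcal J(m)^{1/2}+h\,\mathcal J(m)/m.$$
Take $m=h^{1+\beta}$ in both inequalities. □

*Proof of Corollary 3.2.* (a) We have $\omega(h)^2\le2Bh$, $\|T_h'\|_1\le B$ and $\|T_h'\|_\infty\le2/h$. Thus
$$\mathcal J(m)\le2Bh+m(2/h)^{1/q}B^{1/q'},$$
and we take $h=m^{q/(q+1)}$.

(b) Let $h=m^{1/(1+\beta)}$ and $h_0=m^{q/(q+1)}$. Extend $g'$ continuously by constants, and average it over windows of length $h$. Multiply the result by a cutoff that equals 1 on $[0,1]$ and decreases linearly to 0 over a distance $h_0$ on each side. The resulting function $T$ satisfies
$$\|\tau-T\|_2^2=O(h^{2\beta}+h_0),\qquad\|T'\|_{q'}=O(h^{\beta-1}+h_0^{-1/q}).$$
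Hence $\mathcal J(m)=O(h^{2\beta}+h_0)$, and Theorem 3.2 applies.

(c) Let $g'=(\cos\vartheta,\sin\vartheta)$, where
$$\vartheta(t)=b\sum_{k\ge1}2^{-k\beta}\cos(2^{k+1}\pi t)$$
and $b>0$ is so small that $|\vartheta|\le\arccos(1/K)$. This Weierstrass function is $\beta$-Hölder. The first coordinate of $g'$ is at least $1/K$, so the distortion is at most $K$.

For $h=2^{-k-1}$, testing against $\cos(2^{k+1}\pi t)$ gives
$$\int_0^{1/2}|\vartheta(t+h)-\vartheta(t)|\,dt\ge b2^{-k\beta}/2.$$
Therefore, for every $T$,
$$\frac b\pi h^\beta\le\int_0^{1/2}|\tau(t+h)-\tau(t)|\,dt\le2\|\tau-T\|_2+h\|T'\|_{q'}.$$
Choose $h$ within a factor 2 of $m^{1/(1+\beta)}$. Together with the proof of (b), this shows that $\mathcal J(m)$ is of order $m^\alpha$, where $\alpha=2\beta/(1+\beta)<q/(q+1)$.

By Lemma 3.6, for a small enough fixed $\theta$, there is $c'>0$ such that, for small $m$,
$$\Lambda(\theta m)-\Lambda(m)\ge\tfrac12\mathcal J(m)-C\mathcal J(\theta m)\ge c'm^\alpha.$$
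Lemma 3.7 gives the lower bound on $R(m)$, and (b) gives the upper bound. □

### 3.5 Proof of Theorem 3.3

A shortest curve through finitely many points is a polygonal Hamiltonian path on them. For a Hamiltonian path on $\{1,\dots,N\}$, let $\chi_j\ge1$ be the number of edges $\{a,b\}$ with $a\le j<b$. We say that these edges *cross the gap $j$*.

*Proof of (i).* Let $t_1<\dots<t_N$ be the distinct design points. By Lemma 3.1, with probability at least $1-\varepsilon$, all their spacings, including those at 0 and 1, are at most $\rho_0=32\log(n/\varepsilon)/(cn)$.

The gaps with $\chi_j=1$ cut $\{1,\dots,N\}$ into blocks. Each such gap also splits the shortest path into an initial and a final part. Suitably oriented, the path therefore visits the blocks one after another, from left to right. The *width* of a block is the diameter of the corresponding set of $t_j$. Put $A=4/(2-K)$, and call a block *wide* if its width exceeds $A\rho_0$.

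Consider a maximal run of $r$ consecutive wide blocks, with total width $W\ge rA\rho_0$. Take the portion of the path formed by their vertices, together with the preceding and following vertices when they exist. These two extra vertices lie in blocks that are not wide. Replacing the portion by the same vertices in increasing order gives another Hamiltonian path, and the new portion has length at most $W+(r+1+2A)\rho_0$.

The original portion crosses every gap inside these blocks at least twice. By the distortion bound, its length is at least $2W/K$. Minimality now gives
$$\frac{2W}A\le\Big(\frac2K-1\Big)W\le(r+1+2A)\rho_0\le\frac WA+(1+2A)\rho_0.$$
Hence $W\le3A^2\rho_0$, and every block has width at most $3A^2\rho_0$.

The $j$-th vertex visited lies in the same block as $j$. Matching it with $g(t_j)$ and interpolating, we obtain $d_F(\hat f,g)\le(3A^2+1)\rho_0$. □

*Proof of (ii).* We construct a curve with length of order $n$, and rescale it at the end. Let $M$ be the largest odd integer with $3M\le n$, and set
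$$\kappa=\min\Big(\frac{K-2}3,\frac15\Big),\qquad v=\frac{\kappa M}K,\qquad c=\frac\kappa{100K}.$$
Terms $O(1)$ below depend only on $K$.

1. *The model.* Let $g$ traverse, at constant speed, the graph of a function with slopes $\pm\sqrt{K^2-1}$. Its distortion is at most $K$. The graph consists of five consecutive pieces $Z_1,Y_1,Z_2,Y_2,Z_3$, each starting upwards from height 0 and ending at height 0. Each $Z_i$ is a zigzag with $M$ vertices at unit horizontal spacing. Each $Y_i$ is a single tooth of width $v$.

Number the vertices of the zigzags $x_1,\dots,x_{3M}$ from left to right. For $i\le3M$, let $\mu_i$ be the sum of $c\lambda$ and a mass $1-c$ at $g^{-1}(x_i)$. The other laws, at most five, are uniform. With probability tending to 1, at most $4cM$ indices $i$ fail to satisfy $i\le3M$ and $X_i=x_i$. We work on this event.

2. *A short path.* Start at the right end of $Z_1$, go left along its upper row of vertices, and return along the lower row. Follow $Y_1$, the lower row of $Z_2$, the horizontal chord of $Y_2$, and the lower row of $Z_3$. Return along the upper row of $Z_3$, the tooth $Y_2$, and the upper row of $Z_2$. Each observation missed by this path can be reached by a detour of length at most $2K$. Thus
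$$\mathscr L(\hat f)\le6M+(2K+1)v+8KcM+O(1). \tag{3.8}$$

3. *Paths that stay close to $g$.* Suppose that $\mathrm{Im}\hat f$ lies within $\eta_0=v/48$ of $\mathrm{Im}\,g$. Each zigzag contains an observed vertex. We may therefore insert the unobserved $x_i$ one at a time, by detours along $g$ of length $2K$. This gives a curve $f$ through all the $x_i$, still within $\eta_0$ of $\mathrm{Im}\,g$, with $\mathscr L(f)\le\mathscr L(\hat f)+8KcM$. Choosing one visiting time for each $x_i$ defines a Hamiltonian path on $\{1,\dots,3M\}$.

Call $p=|b-a|$ the *span* of the edge $\{a,b\}$. Put $w(1)=K$ and $w(p)=p$ for $p\ge2$. If an edge of span $p$ passes over $r\in\{0,1,2\}$ of the teeth $Y_i$, the corresponding arc of $f$ has length at least
$$w(p)+r(Kv-4K\eta_0-K). \tag{3.9}$$
For $r=0$, this is a lower bound on $|x_b-x_a|$. For $r\ge1$, note that $f$ is within vertical distance $K\eta_0$ of the graph. It therefore passes within $K\eta_0$ of the three corners of each tooth crossed, in order, which costs at least $Kv-4K\eta_0$ per tooth. The rest of the arc has horizontal extent $p-r$, and (3.9) follows. For large $n$, the coefficient of $r$ is positive.

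The number $\chi_j$ is odd exactly when the two ends of the path lie on opposite sides of the gap $j$. We distinguish two cases.

a) Some gap inside $Z_2$ has $\chi_j$ even. Both ends are then on the same side of it, so one of $Y_1,Y_2$ is crossed at least twice. Summing over edges, $\sum r\ge3$ and $\sum w(p)\ge2(3M-1)$.

b) All gaps inside $Z_2$ have $\chi_j$ odd. The interior vertices of $Z_2$ then have degree 2. For each of the $M-3$ gaps $j$ between two such vertices, some edge of span different from 2 crosses the gap or contains $j$ or $j+1$. Otherwise, the edges crossing it would be exactly $\{j-1,j+1\}$ and $\{j,j+2\}$, giving $\chi_j=2$. An edge of span $p\ne2$ serves in this way for at most $p+2$ gaps, and $w(p)-2\ge\kappa(p+2)$. Hence
$$\sum w(p)\ge2(3M-1)+\kappa(M-3)=6M+Kv-O(1),$$
while $\sum r\ge2$.

In both cases, summing (3.9) gives
$$\mathscr L(\hat f)\ge6M+3Kv-12K\eta_0-8KcM-O(1). \tag{3.10}$$

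4. *Conclusion.* From (3.8) and (3.10),
$$\frac{\kappa M}4=\frac{Kv}4\le(K-1)v-12K\eta_0\le16KcM+O(1)=0.16\,\kappa M+O(1).$$
This is impossible for large $n$. Thus $d_H(\mathrm{Im}\hat f,\mathrm{Im}\,g)>\eta_0$ with probability tending to 1. Since $\eta_0/\mathscr L(g)$ is bounded below by a positive constant depending only on $K$, rescaling $g$ to length 1 completes the proof. □
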